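\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\dfb}{\stackrel{\Delta}{=}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eqrowsum}{\mathcal{M}^{n\times n}}
\DeclareMathOperator{\coe}{coe}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf A Short Proof of the Convergence Theorem for\\ Submultiplicative Consensus Seminorms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Ofir, Liu, Morse, and Anderson showed that if a compact set of matrices with row sums one is contractive in a submultiplicative consensus seminorm, then every infinite left product from the set converges to a rank one matrix, at an exponential rate bounded by the largest seminorm in the set. This paper derives their theorem in full, with an explicit constant, from one matrix identity and a scalar geometric series. No quotient space, equivalence of norms, projection, or change of basis is needed. A similar identity gives a direct proof of their result that no such seminorm is contractive on a class of stochastic matrices properly containing the scrambling matrices.
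\end{abstract}

\section{INTRODUCTION}

A linear consensus process is described by a product $M_iM_{i-1}\cdots M_1$ of matrices with row sums one, and the agents reach consensus from every initial state when this product converges to a matrix with identical rows. A seminorm which vanishes exactly on matrices with identical rows measures the disagreement that remains. If the seminorm is submultiplicative and is at most $\lambda<1$ on every factor, then the disagreement is at most $\lambda^i$ after $i$ steps. The main theorem of~\cite{OLMA}, Theorem~2 there, asserts that when the factors come from a compact set, the product itself converges at this rate. The difficulty is that the seminorm does not see a common drift of the rows. Since the factors may have negative entries, convexity does not control this drift either.

The theorem was known earlier for the metric consensus seminorms~\cite[Proposition~3]{Gossip}. The general proof in~\cite{OLMA} first identifies each consensus seminorm with a norm on $(n-1)\times(n-1)$ matrices, and invokes the equivalence of norms to pass to a convenient seminorm. It then splits the state by a projection and treats the two components separately. A later proof, written for stochastic matrices~\cite[Lemmas~1 and~3]{OM}, uses the same identification and the equivalence of norms, and then brings the factors to a block triangular form for which convergence of left products is classical; see~\cite{Holtz}. For the special case of the coefficient of ergodicity, a short argument which splits the state into its mean and a remainder appears in~\cite[Section~3]{PV}.

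The proof given here needs neither the comparison of seminorms nor the splitting. We multiply the product on the left and on the right so as to obtain a scalar multiple of one fixed matrix. The scalar is the difference between an entry of the product and an arbitrary entry in the same column one step later. Submultiplicativity bounds this scalar directly, and this one bound controls both the drift and the disagreement.

The ingredients are familiar. Isolating an entry between two rank one matrices is the textbook way to show that a full matrix algebra is simple, and a one-sided version produces a vector norm compatible with a given matrix norm~\cite[Chapter~5]{HJ}. Geometrically decaying increments are also summed in~\cite{OLMA,OM,PV}. The contribution here is a choice of the two outer factors which makes the other steps of those proofs unnecessary.

We first recall the definitions. We then prove the convergence theorem and examine its constant. Finally, we apply the same device to the result on scrambling matrices in~\cite[Theorem~3]{OLMA}.

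\section{Consensus seminorms}

Let $\mathbf n\dfb\{1,\dots,n\}$, let $e_1,\dots,e_n$ be the unit column vectors in $\R^n$, and let $\one$ be their sum. A prime denotes transposition. Write $\eqrowsum$ for the set of real $n\times n$ matrices with equal row sums. This is a linear space which is closed under multiplication, and it contains every matrix whose row sums are zero.

Following~\cite{OLMA}, a seminorm $|\cdot|$ on $\eqrowsum$ is a \emph{consensus seminorm} if it vanishes precisely on the matrices $\one c$ with $c\in\R^{1\times n}$. It is \emph{submultiplicative} if $|AB|\le|A||B|$ for all $A,B\in\eqrowsum$, and a matrix $M$ is \emph{contractive} if $|M|<1$. Applied to a scalar, $|\cdot|$ is the absolute value.

Expanding $A-B$ in a fixed basis of $\eqrowsum$ and using the triangle inequality shows that $|A-B|\to0$ as $A\to B$. A seminorm is therefore continuous, and so has a maximum on each nonempty compact set.

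\section{Contraction in consensus seminorms}

The following is~\cite[Theorem~2]{OLMA}, with the rate of convergence written as an inequality.

\begin{theorem}\label{thm:main}
Suppose that $|\cdot|$ is a submultiplicative consensus seminorm on $\eqrowsum$, and that $\mathcal C$ is a nonempty compact set of contractive matrices with row sums one. Put
\begin{equation*}
\lambda\dfb\max_{M\in\mathcal C}|M|<1 .
\end{equation*}
There is a constant $K$, depending only on $\mathcal C$ and the seminorm, with the following property. For every sequence $M_1,M_2,\ldots$ in $\mathcal C$ there is a rank one matrix $\one c$ such that
\begin{equation}\label{eq:rate}
\bigl|(M_i\cdots M_1-\one c)_{kl}\bigr|\le\frac{K\lambda^i}{1-\lambda}
\end{equation}
for all $i\ge1$ and $k,l\in\mathbf n$.
\end{theorem}

\begin{proof}
If $n=1$ then every $M_i$ equals $1$, so assume $n\ge2$. For $M\in\mathcal C$ and $j,k,l\in\mathbf n$, the matrices
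\begin{equation*}
V_{jk}(M)\dfb e_1(e_j'M-e_k'),\qquad W_l\dfb e_l(e_1-e_2)'
\end{equation*}
have zero row sums and hence lie in $\eqrowsum$. The first two rows of $W_1$ differ, so $|W_1|>0$. As $\mathcal C$ is compact, we may set
\begin{equation}\label{eq:K}
K\dfb\max_{M\in\mathcal C}\;\max_{j,k,l}\;\frac{|V_{jk}(M)|\,|W_l|}{|W_1|}.
\end{equation}

Let $x_{kl}(i)\dfb e_k'M_i\cdots M_1e_l$ be the $kl$th entry of the product. Multiplying out gives
\begin{multline}\label{eq:identity}
V_{jk}(M_{i+1})\,M_i\cdots M_1\,W_l\\
=\bigl(x_{jl}(i+1)-x_{kl}(i)\bigr)W_1 .
\end{multline}
Take the seminorm of both sides, use submultiplicativity, and divide by $|W_1|$ to obtain
\begin{equation}\label{eq:step}
|x_{jl}(i+1)-x_{kl}(i)|\le K\lambda^i,\qquad j,k,l\in\mathbf n .
\end{equation}

By~\eqref{eq:step} with $j=k=1$, the increments of $x_{1l}(i)$ are absolutely summable, so $x_{1l}(i)$ has a limit $c_l$. For any $k$,
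\begin{align*}
c_l-x_{kl}(i)={}&\bigl(x_{1l}(i+1)-x_{kl}(i)\bigr)\\
&+\sum_{t>i}\bigl(x_{1l}(t+1)-x_{1l}(t)\bigr),
\end{align*}
and by~\eqref{eq:step} this is at most $K\sum_{t\ge i}\lambda^t$ in absolute value. This proves~\eqref{eq:rate} for $c=[c_1\ \cdots\ c_n]$. The limit $\one c$ inherits row sums one from the products, so its rank is one.
\end{proof}

The induced and metric consensus seminorms of~\cite{OLMA} are submultiplicative, so Theorem~1 and Corollary~1 of that paper are special cases of Theorem~\ref{thm:main}.

\subsection{Special case: the coefficient of ergodicity}

The constant~\eqref{eq:K} only requires evaluating the seminorm on matrices with at most one nonzero row. As an illustration, let $n\ge2$ and take the coefficient of ergodicity
\begin{equation*}
\coe(M)=\frac12\max_{j,k}\sum_{l=1}^n|m_{jl}-m_{kl}|,
\end{equation*}
which is a submultiplicative consensus seminorm~\cite[Section~IV]{OLMA}. Here $\coe(W_l)=1$ for all $l$, and so
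\begin{equation*}
K=\frac12\max_{M\in\mathcal C}\,\max_{j,k}\|M'e_j-e_k\|_1 .
\end{equation*}
In particular, $K\le1$ if the matrices in $\mathcal C$ are stochastic.

For matrices with negative entries, the constant cannot be bounded in terms of $\lambda$ and the seminorm alone. Fix $0<\lambda<1$ and $b\ge1$, and let $\mathcal C$ consist of the single matrix
\begin{equation*}
M=\begin{bmatrix}b+\lambda&1-b-\lambda\\ b&1-b\end{bmatrix}.
\end{equation*}
Then $\coe(M)=\lambda$ and $K=b+\lambda$. The lower left entry of $M^i$ is $b(1+\lambda+\dots+\lambda^{i-1})$, which differs from its limit by $b\lambda^i/(1-\lambda)$. The ratio of this error to the bound~\eqref{eq:rate} is $b/(b+\lambda)$, and it tends to one as $b\to\infty$.

\subsection{Functions other than seminorms}

The triangle inequality for the seminorm was used only to ensure that the maxima defining $\lambda$ and $K$ exist. The same proof, with suprema in place of these maxima, therefore gives the following statement. It bears on the question in the conclusions of~\cite{OLMA} of which functions other than seminorms can bound a rate of convergence.

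\begin{corollary}\label{cor:general}
Let $n\ge2$, and let $f:\eqrowsum\to[0,\infty)$ be bounded on bounded sets. Suppose that $f(W_1)>0$ and that
\begin{equation*}
f(\alpha A)=|\alpha|f(A),\qquad f(AB)\le f(A)f(B)
\end{equation*}
for all $\alpha\in\R$ and $A,B\in\eqrowsum$. If $\mathcal C$ is a nonempty bounded set of matrices with row sums one and $\lambda\dfb\sup_{\mathcal C}f<1$, then the conclusion of Theorem~\ref{thm:main} holds, with $K$ depending only on $\mathcal C$ and $f$.
\end{corollary}

\section{Limitations beyond scrambling matrices}

A stochastic matrix is \emph{scrambling} if no two of its rows are orthogonal. By~\cite[Theorem~3]{OLMA}, a submultiplicative consensus seminorm cannot be contractive on all scrambling matrices and on a further stochastic matrix as well. The proof there combines a theorem of Hajnal~\cite{Hajnal}, the convergence theorem, and an approximation by positive matrices. An identity of the same type as~\eqref{eq:identity} replaces all three.

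\begin{theorem}\label{thm:limit}
Suppose that $|\cdot|$ is a submultiplicative consensus seminorm and that $|S|<1$ for some stochastic matrix $S$ which is not scrambling. Then $|T|>1$ for some stochastic matrix $T$ which has a positive column, and hence is scrambling.
\end{theorem}

\begin{proof}
Let rows $j$ and $k$ of $S$ be orthogonal. Define $z\in\R^n$ by $z_l=1$ if $s_{jl}>0$ and $z_l=0$ otherwise. Then $e_j'Sz=1$ and $e_k'Sz=0$, so $W\dfb z(e_j-e_k)'$ satisfies
\begin{equation*}
WSW=W .
\end{equation*}
The row sums of $W$ are zero, and its rows are not all equal because $j\ne k$ and $z$ is neither $0$ nor $\one$. Thus $0<|W|\le|S||W|^2$, which gives $|S||W|\ge1$.

Choose $\theta$ with $|S|<\theta<1$ and put $T\dfb\theta W+\one e_k'$. Each row of $T$ is either $e_k'$ or $\theta e_j'+(1-\theta)e_k'$, so $T$ is stochastic and its $k$th column is positive. Since $|\one e_k'|=0$, the triangle inequality gives $|T|\ge\theta|W|>|S||W|\ge1$.
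\end{proof}

The stochastic matrix $W+\one e_k'$ is a variant of the one used to prove Hajnal's theorem in~\cite[Appendix~A]{OM}. Related earlier work shows that, among the coefficients of ergodicity generated by vector norms, only $\coe$ is at most one on all stochastic matrices~\cite{KR,Les}.

\section{CONCLUSIONS}

A submultiplicative consensus seminorm is defined on matrices with row sums zero as well as on those with row sums one. Using the former as outer factors turns submultiplicativity into a bound on differences of entries of successive products. For a compact set of contractive matrices with row sums one, summing this bound gives the existence of the limit, the equality of its rows, and the rate $\lambda^i$ together, with a constant that can be read off from the seminorm.

\end{document}
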